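# A short proof of the information expansion for the empirical likelihood prior

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Vexler, Zou, and Hutson (2018) obtained a Jeffreys-type prior for the empirical likelihood (EL) by expanding an integrated Kullback-Leibler distance between the EL posterior and the prior. We give a short proof of this expansion, based on one deterministic lemma about probability weights. It uses no Lagrange multipliers, Edgeworth expansions or derivatives of the EL. At each parameter value it requires two moments of the estimating function in place of more than eight, one derivative in place of two, and only continuity of the prior. The original argument integrates over the parameter without justifying this step, and we show that the step fails for Bernoulli data with a uniform prior. We justify it under an explicit integrability condition, which is automatic when the original assumptions hold uniformly on a bounded parameter set and the asserted limit is finite.

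*Keywords*: Empirical likelihood, Estimating equations, Kullback-Leibler distance, Reference prior, Uniform integrability.

## 1 Introduction

A reference prior asymptotically maximizes the expected Kullback-Leibler (K-L) distance between the posterior and the prior (Bernardo 1979). In regular parametric models this distance has an expansion whose constant term is maximized by the Jeffreys prior. Clarke and Barron (1990, 1994) proved that expansion, first at a fixed parameter value and then uniformly on compact sets.

When only an estimating equation is specified, the empirical likelihood (EL) of Owen (2001) can take the place of the likelihood in Bayes' formula (Lazar 2003). Clarke and Yuan (2010) considered reference priors in this setting. Vexler, Zou, and Hutson (2018), hereafter VZH, introduced a truncated EL for which the relevant expectations exist, and gave the EL form of the expansion in their Proposition 1. We know of no other proof of that proposition. Their argument passes through eight lemmas. It treats the expected log EL ratio by the higher order approximation of DiCiccio, Hall, and Romano (1991). It treats the normalizing constant by a Laplace expansion about the maximum EL estimate, using results of Vexler, Tao, and Hutson (2014) and Zhong and Ghosh (2016).

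This paper has two aims: 1) to replace that argument by an elementary one; and 2) to justify the final integration over the parameter. Our main simplification is a Chebyshev-type inequality for the expected EL ratio at a false parameter value. It controls the whole tail of the posterior, so the EL needs to be approximated only at one point at a time, and only in probability.

Several ingredients come from earlier work. Combining a local limit with a tail bound in mean is the method of Ibragimov and Has'minskii (1981). Bounding a marginal likelihood from below by Jensen's inequality on a small interval is a standard device in the parametric theory. Deterministic approximations of the EL in terms of the sum, the sum of squares and the maximum appear in Peng and Schick (2013, Lemma 5.2), and are related to self-concordance (Owen 2013). Gupta, Sethi, and Agrawal (2026, Section 2) give a lower bound of the same type as the one in our Lemma A1. The decomposition (A.1) and the idea of controlling the EL by one-sided sums of squares are due to VZH. We prove everything we need about the EL.

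Section 2 states the result. Section 3 shows by example that the integration requires an assumption, and Section 4 concludes. Appendix A proves the main result from three lemmas, which are proved in Appendix B.

## 2 Empirical Likelihood Prior

Let $\pi(\cdot)$ be a prior density on an open interval $\Theta$, extended by zero to the real line. Given $\theta$, the observations $X=(X_1,\ldots,X_n)$ are independent with common law $P_\theta$, and $E_\theta G(X_1,\theta)=0$ for a specified function $G$. The log EL ratio at $\xi\in\Theta$ is

$$lr(\xi)=\max\Big\{\sum_{i=1}^n\log(np_i):\ p_i>0,\ \sum_{i=1}^n p_i=1,\ \sum_{i=1}^n p_iG(X_i,\xi)=0\Big\}\le 0 .$$

Write $t^\pm=\max(\pm t,0)$, $w_1(\xi)=\sum_i\{G(X_i,\xi)^-\}^2$ and $w_2(\xi)=\sum_i\{G(X_i,\xi)^+\}^2$. Following VZH, fix $M>0$ and put

$$lr_e(\xi)=\begin{cases}lr(\xi)&\text{on } B_n(\xi)=\{w_1(\xi)>M,\ w_2(\xi)>M\},\\ \log D_n&\text{otherwise.}\end{cases}$$

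The proof in VZH takes $D_n=e^{-c_0n}$ with $c_0>0$. We allow any constants $D_n\in(0,1]$ with

$$\sqrt n\,D_n\to0,\qquad \log D_n=O(n^2).\tag{1}$$

The EL posterior and the expected K-L distance are defined by

$$\pi_e(\theta\mid X)=\frac{\pi(\theta)e^{lr_e(\theta)}}{\int\pi(\xi)e^{lr_e(\xi)}d\xi},\qquad K_n(\theta)=E_\theta\log\frac{\pi_e(\theta\mid X)}{\pi(\theta)},\qquad I_n(\pi)=\int\pi(\theta)K_n(\theta)\,d\theta .$$

Let $G'$ be the derivative of $G$ in the parameter, and let $\sigma^2(\theta)=E_\theta G(X_1,\theta)^2/\{E_\theta G'(X_1,\theta)\}^2$. We use three conditions at a point $\theta$.

- **(C1)** $G(x,\cdot)$ is monotone on $\Theta$, in the same direction for $P_\theta$-almost all $x$.
- **(C2)** On a neighborhood of $\theta$, $G'(x,\cdot)$ exists and $|G'(x,\cdot)|\le Q(x)$, where $E_\theta Q(X_1)^2<\infty$. Also $0<E_\theta G(X_1,\theta)^2<\infty$ and $E_\theta G'(X_1,\theta)\neq0$.
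- **(C3)** The prior density is positive and continuous at $\theta$.

These are weaker than the conditions of VZH, who require a strict sign for $G'$, a moment of order $8+\gamma$ for $G$, an envelope with four moments for both $G'$ and $G''$, and a twice continuously differentiable prior. Positivity of $\sigma(\theta)$ is implicit in their formula. They phrase their local conditions around the maximum EL estimate, and we read these in the usual way, as conditions around the true value.

To integrate over $\theta$ we need to record the size of the constants in (C2). Let $\kappa=\kappa(\theta)$ be a positive integer such that, whenever $\xi\in\Theta$ and $|\xi-\theta|\le1/\kappa$, the variable $g=G(X_1,\xi)$ satisfies

$$E_\theta g^2\le\kappa,\qquad E_\theta\min\{(g^\pm)^2,1\}\ge\frac1\kappa,\qquad \frac{|\xi-\theta|}{\kappa}\le|E_\theta g|\le\kappa|\xi-\theta| .\tag{2}$$

Under (C2), every sufficiently large integer has this property. Indeed, by dominated convergence the expectations in (2) are continuous at $\xi=\theta$, and $E_\theta g$ has a nonzero derivative there. Also, $G(X_1,\theta)$ is centered and nondegenerate, so it takes both signs with positive probability.

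Finally, let $\bar\pi(\theta)$ be the prior probability of the interval $[j,j+1)$, $j\in\mathbb Z$, that contains $\theta$.

*Proposition 1.* (a) If (C1)–(C3) hold at $\theta$, then, as $n\to\infty$,

$$K_n(\theta)=\frac12\log\frac{n}{2\pi e}+\log\frac1{\pi(\theta)\sigma(\theta)}+o(1).\tag{3}$$

(b) Suppose that (C1)–(C3) hold for almost every $\theta$ under the prior and that, for a measurable choice of $\kappa(\theta)$,

$$\int\pi(\theta)\big\{\kappa(\theta)^3+|\log\pi(\theta)|+|\log\bar\pi(\theta)|\big\}\,d\theta<\infty.\tag{4}$$

Then

$$I_n(\pi)=\frac12\log\frac{n}{2\pi e}+\int\pi(\theta)\log\frac1{\pi(\theta)\sigma(\theta)}\,d\theta+o(1).\tag{5}$$

Equation (5) is the conclusion of Proposition 1 of VZH. Their proof derives (3) and then passes the limit under the integral. Part (a) therefore gives their result, under weaker conditions, whenever that passage is valid. Section 3 shows that it is not always valid, and part (b) gives a sufficient condition.

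*Remark 1.* Suppose that the conditions of VZH hold uniformly in $\theta$: the neighborhoods have a common radius, the moments have a common bound, and $E_\theta G(X_1,\theta)^2$ and $|E_\theta G'(X_1,\theta)|$ are bounded away from zero. Then $\kappa$ can be taken constant (see Appendix B). If $\Theta$ is bounded, (4) then says only that the integral in (5) is finite. If $\Theta$ is unbounded, it also asks that the integer part of $\theta$ have finite entropy, as in Rényi (1959). This holds whenever $\int\pi(\theta)\log(1+|\theta|)\,d\theta<\infty$.

*Corollary 1.* If $\int_\Theta\sigma(\theta)^{-1}d\theta<\infty$, the integral in (5) is maximized by the EL prior $\pi(\theta)\propto1/\sigma(\theta)$.

## 3 A Bernoulli Example

Let $\Theta=(0,1)$, $\pi(\theta)=1$ and $G(x,\theta)=x-\theta$, and let $P_\theta$ be the Bernoulli($\theta$) law. Here $|G|\le1$, $G'=-1$ and $G''=0$, so the conditions stated by VZH hold. The integral in (5) equals 1. Nevertheless, (5) is false.

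*Proposition 2.* In this model, with any $M>0$ and $D_n=e^{-c_0n}$, $c_0>0$, we have $I_n(\pi)\to-\infty$.

The reason is that the truncation discards the true value when $\theta\le\sqrt{M/n}$. This costs an amount of order $n$ on a set of prior probability of order $n^{-1/2}$.

*Remark 2.* A rate for $D_n$ is also needed. Take $G(x,\theta)=x-\theta$, with $X_1-\theta$ uniform on $(-1,1)$ and the prior uniform on $(0,4)$. Then $B_n(\xi)$ fails on a set of prior probability at least $1/2$, so $I_n(\pi)\le\log(2/D_n)$. This contradicts (5) if, for example, $D_n=n^{-1/4}$.

## 4 Conclusion

At each parameter value, the expansion behind the EL prior follows from elementary inequalities for probability weights, the law of large numbers and the central limit theorem. Its integrated form requires some control of how the model degenerates across $\Theta$. Condition (4) provides this control, although we do not claim that it is the weakest possible.

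## Appendix A. Proofs of the Propositions

*Proof of Proposition 1*: Fix $\theta$ and write $E=E_\theta$. Replacing $G$ by $-G$ leaves $lr_e$ unchanged, so we assume that $G(x,\cdot)$ is nondecreasing. The letter $C$ denotes constants that depend only on $M$ and the sequence $(D_n)$. Define

$$\ell_n(u)=-lr_e(\theta+u/\sqrt n)\ge0,\qquad \pi_n(u)=\pi(\theta+u/\sqrt n),\qquad J_n=\int\pi_n(u)e^{-\ell_n(u)}du .$$

A change of variable gives

$$K_n(\theta)-\tfrac12\log n=-E\ell_n(0)-E\log J_n.\tag{A.1}$$

There are four stages: I) we approximate $\ell_n(u)$ for fixed $u$; II) we find the limit of $J_n$; III) we take expectations; and IV) we integrate over $\theta$.

**Stage I.** For a given $\xi$, write

$$g_i=G(X_i,\xi),\quad S=\sum g_i,\quad V=\sum g_i^2,\quad m=\max|g_i|,\quad W=\min\{w_1(\xi),w_2(\xi)\}.$$

*Lemma A1.* Suppose that $W>0$. Let $L=-lr(\xi)$, and let $x_i=np_i-1$, where the $p_i$ are the maximizing weights. Then

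$$\frac{S^2}{V+m|S|}\le2L\le\frac{S^2}{\max(V-m|S|,\,W)},\qquad \sum x_i^2\le(1+2L)^2 .$$

Put $v=EG(X_1,\theta)^2$, $\sigma=\sigma(\theta)$ and $Z_n=(nv)^{-1/2}\sum G(X_i,\theta)$. Then $EZ_n^2=1$, and $Z_n$ is asymptotically standard normal. Fix $u$ and take $\xi=\theta+u/\sqrt n$. For large $n$,

$$|g_i-G(X_i,\theta)|\le|u|\,Q(X_i)/\sqrt n.\tag{A.2}$$

By dominated convergence, $\sqrt n\{g_1-G(X_1,\theta)\}\to uG'(X_1,\theta)$ in mean. The law of large numbers therefore gives $S/\sqrt{nv}=Z_n+u/\sigma+o_p(1)$.

By (A.2), the vectors $(g_i)$ and $(G(X_i,\theta))$ are at Euclidean distance $O_p(1)$. Hence $V/n\to v$ and $W/n$ tends to a positive constant, both in probability. In particular $\Pr\{B_n(\xi)\}\to1$. Also $m=o_p(\sqrt n)$, because $n\Pr\{G(X_1,\theta)^2>\epsilon n\}\to0$ for every $\epsilon>0$. Thus $m|S|/V=o_p(1)$, and Lemma A1 yields

$$\ell_n(u)=q_n(u)+o_p(1),\qquad\text{where } q_n(u)=\tfrac12(Z_n+u/\sigma)^2.\tag{A.3}$$

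**Stage II.** The tail of $J_n$ is controlled by the following Chebyshev-type inequality.

*Lemma A2.* For all $n$, and all $u$ with $\theta+u/\sqrt n\in\Theta$,

$$Ee^{-\ell_n(u)}\le17\kappa^5\Big(\frac1{1+u^2}+\frac1n+D_n\Big).$$

Whatever the value of $Z_n$, the integral $\int\pi(\theta)e^{-q_n(u)}du$ equals $J=\sqrt{2\pi}\,\sigma\,\pi(\theta)$. We compare it with $J_n$.

Fix $T>0$. On $|u|\le T$ the difference of the two integrands is uniformly bounded for large $n$. By (A.3) and (C3), it tends to zero in probability for each $u$. Its integral over $|u|\le T$ therefore tends to zero in mean.

For the tails, choose $\delta>0$ so that $\pi(\xi)\le2\pi(\theta)$ when $|\xi-\theta|\le\delta$. Put $\varepsilon_n=n^{-1/2}+\sqrt nD_n$, which tends to zero by (1). We apply Lemma A2, split the integral at $|u|=\delta\sqrt n$, and use $\int\pi_n(u)du=\sqrt n$. This gives

$$E\int_{|u|>T}\pi_ne^{-\ell_n}du\le17\kappa^5\Big\{\frac{4\pi(\theta)}T+\frac1{\delta^2\sqrt n}+\varepsilon_n\Big\}.$$

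Moreover,

$$E\int_{|u|>T}e^{-q_n}du\le T^{-2}E\int u^2e^{-q_n}du=2\sqrt{2\pi}\,\sigma^3T^{-2}.$$

Letting $n\to\infty$ and then $T\to\infty$, we obtain

$$E|J_n-J|\to0.\tag{A.4}$$

**Stage III.** Uniform integrability comes from the next bound.

*Lemma A3.* If $\xi\in\Theta$ and $|\xi-\theta|\le1/\kappa$, then $-lr_e(\xi)\le2\kappa S^2/n+r_n(\xi)$, where $r_n(\xi)\ge0$ and $Er_n(\xi)\le C\kappa n^2e^{-n/(4\kappa)}$.

For large $n$ and all $0\le u\le1$, this lemma and (A.2) give

$$0\le\ell_n(u)\le4\kappa\Big\{vZ_n^2+\frac1n\sum Q(X_i)^2\Big\}+r_n(\theta+u/\sqrt n).$$

The sequence $Z_n^2$ is uniformly integrable, since it has mean 1 and converges in law to $\chi_1^2$. So are the averages of the integrable variables $Q(X_i)^2$. The mean of the last term tends to zero uniformly in $u$. Hence $\ell_n(0)$ and $\int_0^1\ell_n(u)du$ are uniformly integrable. For large $n$, (C3) and Jensen's inequality give

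$$\log\frac{\pi(\theta)}2-\int_0^1\ell_n(u)\,du\le\log J_n\le J_n ,$$

so by (A.4) the sequence $\log J_n$ is uniformly integrable too. Now (A.3) gives $E\ell_n(0)\to1/2$, and (A.4) gives $E\log J_n\to\log J$. Substitution in (A.1) proves part (a).

**Stage IV.** By part (a) and Vitali's theorem, it remains to show that (A.1), as a function of $\theta$, is uniformly integrable under the prior. If $|\xi-\theta|\le1/(\kappa\sqrt n)$, then $ES^2\le n\kappa+n$ by (2). Since $n^2e^{-n/(4\kappa)}\le C\kappa^2$, Lemma A3 gives, for such $\xi$,

$$0\le-E\,lr_e(\xi)\le C\kappa^3.\tag{A.5}$$

This bounds $E\ell_n(0)$.

To bound $E\log J_n$ from above, put $U_n(\theta)=\pi(\theta)^{-1}\int\pi_n(u)(1+u^2)^{-1}du$. Fubini's theorem gives $\int\pi U_n\,d\theta\le\int(1+u^2)^{-1}du<4$. By Lemma A2,

$$E\log J_n\le\log EJ_n\le\log\big[17\kappa^5\{\pi(\theta)U_n+\varepsilon_n\}\big].$$

To bound it from below, let $H$ be the cell containing $\theta$ in the grid of multiples of $1/(\kappa\lceil\sqrt n\,\rceil)$. Let $|H|$ be its length and $\Pi(H)$ its prior probability. Apply Jensen's inequality to the prior conditioned on $H$, and use (A.5) and $\sqrt n\,|H|\ge1/(2\kappa)$. We obtain

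$$-E\log J_n\le C\kappa^3-\log\{\sqrt n\,\Pi(H)\}\le C\kappa^3+\log\frac{2\kappa^3\,\tilde U_n}{\bar\pi(\theta)},\qquad \tilde U_n(\theta)=\frac{\bar\pi(\theta)|H|}{\kappa^2\,\Pi(H)} .$$

The function $\bar\pi$ is a probability density that is constant on each cell. Summing over cells shows that the set $\{\kappa=k\}$ contributes at most $k^{-2}$ to $\int\pi\tilde U_n\,d\theta$. This integral is thus less than 2.

Combining the three bounds,

$$\big|K_n(\theta)-\tfrac12\log n\big|\le C\kappa^3+|\log\pi(\theta)|+|\log\bar\pi(\theta)|+\log^+U_n+\log^+\tilde U_n .$$

The first three terms do not depend on $n$ and are integrable by (4). The last two have bounded second moments under the prior, because $(\log^+t)^2\le t$. This proves part (b). ∎

*Proof of Corollary 1*: Let $c=\int_\Theta\sigma^{-1}d\theta$ and $\pi^*=1/(c\sigma)$. The integral in (5) equals $\log c-\int\pi\log(\pi/\pi^*)\,d\theta$. The last integral is nonnegative and vanishes at $\pi=\pi^*$. ∎

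*Proof of Proposition 2*: We work under the joint law of $(\theta,X)$, with $n$ large. Let $N=\sum X_i$, so that $w_1(\xi)=(n-N)\xi^2$ and $w_2(\xi)=N(1-\xi)^2$. Consider the event

$$A_n=\{\theta\le\sqrt{M/n},\ \ 4M<N\le n^{3/4}\}.$$

Given any $\theta$ between $\frac12\sqrt{M/n}$ and $\sqrt{M/n}$, the mean and variance of $N$ are of order $\sqrt n$. Chebyshev's inequality therefore gives $\Pr(A_n)\ge\frac14\sqrt{M/n}$.

Fix $c\in(0,1/4)$ with $-\log(1-2c)<c_0/2$. On $A_n$ we have $w_1(\theta)\le M$, so $lr_e(\theta)=-c_0n$. On the same event $B_n(\xi)$ holds for all $\xi\in[c,2c]$. For these $\xi$, giving weight $\xi/N$ to each one and $(1-\xi)/(n-N)$ to each zero shows that $e^{lr(\xi)}\ge\xi^N(1-\xi)^{n-N}$. Hence

$$\int_0^1e^{lr_e(\xi)}d\xi\ge c^{N+1}(1-2c)^n\ge e^{-c_0n/2},$$

and so $\log\pi_e(\theta\mid X)\le-c_0n/2$ on $A_n$.

The posterior depends on $X$ only through $N$, so $E\pi_e(\theta\mid X)\le\sum_{k=0}^n\int\pi_e(\theta\mid N=k)\,d\theta=n+1$. Using $\log\pi_e\le\log(1+\pi_e)$ off $A_n$, and then Jensen's inequality, we conclude that

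$$I_n(\pi)\le\log(n+2)-\frac{c_0}{8}\sqrt{Mn}\to-\infty.\qquad∎$$

## Appendix B. Proofs of the Lemmas

*Proof of Lemma A1.* The maximizing weights exist because the $g_i$ take both signs. If $S=0$ they are uniform and there is nothing to prove, so let $S\ne0$. For $t>-1$ put

$$\phi(t)=t-\log(1+t)=t^2\int_0^1\frac{s\,ds}{1+st},\qquad\text{so that}\qquad\frac{t^2}{1+|t|}\le2\phi(t)\le\frac{t^2}{1-t^-}.$$

Since $\sum x_i=0$, we have $L=\sum\phi(x_i)$. With $\|x\|$ the Euclidean norm, it follows that $2L\ge\|x\|^2/(1+\|x\|)\ge\|x\|-1$. This is the last assertion.

Next, $\sum x_ig_i=-S$, so $A=\sum|x_ig_i|\ge|S|$. The Cauchy-Schwarz inequality gives

$$A^2\le\sum\frac{x_i^2}{1+|x_i|}\cdot\sum g_i^2(1+|x_i|)\le2L(V+mA).$$

The lower bound follows because $A^2/(V+mA)$ increases with $A$.

For the upper bound, take any $z_i>-1$ with $\sum z_ig_i=-S$. Then $1+z_i=cn\tilde p_i$ for some $c>0$ and some feasible weights $\tilde p_i$. Hence

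$$\sum\phi(z_i)=n\phi(c-1)-\sum\log(n\tilde p_i)\ge L .$$

We make two choices of $z$.

1. If $m|S|<V$, take $z_i=-Sg_i/V$, as in the Euclidean likelihood (Owen 2001). Then $|z_i|\le m|S|/V<1$ and $\sum z_i^2=S^2/V$, so $2L\le S^2/(V-m|S|)$.
2. In all cases, let $w\ge W$ be the sum of $g_i^2$ over the indices with $Sg_i<0$. Take $z_i=-Sg_i/w$ for these indices and $z_i=0$ for the others. Then $z_i\ge0$, so $2L\le\sum z_i^2=S^2/w\le S^2/W$. ∎

*Proof of Lemma A2.* The case $u=0$ is trivial. Otherwise let $\xi=\theta+u/\sqrt n$, and let $\eta$ be the point of $[\theta-1/\kappa,\theta+1/\kappa]$ nearest to $\xi$. Put $\mu=EG(X_1,\eta)$ and $y_i=G(X_i,\eta)-\mu$. On $B_n(\xi)$, let $L$ and $x_i$ be as in Lemma A1. If $u>0$, monotonicity gives $\mu\ge0$ and

$$0=\sum(1+x_i)G(X_i,\xi)\ge\sum(1+x_i)G(X_i,\eta)=n\mu+\sum y_i+\sum x_iy_i .$$

If $u<0$, both inequalities are reversed. In either case $n|\mu|\le|\sum y_i+\sum x_iy_i|$. Lemma A1 gives $1+\|x\|^2\le2+4L+4L^2\le8e^L$, so the Cauchy-Schwarz inequality yields

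$$n^2\mu^2e^{-L}\le8\Big\{\Big(\sum y_i\Big)^2+\sum y_i^2\Big\}\qquad\text{on }B_n(\xi).$$

By (2), the right side has mean at most $16n\kappa$, and $n\mu^2\ge\kappa^{-2}\min(u^2,n/\kappa^2)$. Since also $e^{-L}\le1$,

$$Ee^{-\ell_n(u)}\le\min\Big(1,\frac{16\kappa^3}{u^2}\Big)+\frac{16\kappa^5}n+D_n .$$

The inequality $\min(1,b/u^2)\le(1+b)/(1+u^2)$ completes the proof. ∎

*Proof of Lemma A3.* On $B_n(\xi)$, Lemma A1 gives $L\le S^2/(2W)$. This is at most $2\kappa S^2/n$ when $W>n/(4\kappa)$, and it is always at most $nV/(2M)$. We may therefore take

$$r_n(\xi)=\frac{nV}{2M}\,I\Big\{W\le\frac n{4\kappa}\Big\}+|\log D_n|\,I\{W\le M\},$$

where $I$ is the indicator function. Since $e^{-t}\le1-\frac12\min(t,1)$ for $t\ge0$, (2) gives $E\exp\{-(g_i^\pm)^2\}\le e^{-1/(2\kappa)}$. By independence, for $j=1,2$,

$$Ee^{-w_j}\le e^{-n/(2\kappa)},\qquad E(Ve^{-w_j})\le n\kappa\,e^{-(n-1)/(2\kappa)} .$$

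In the second bound, the $i$th term of $w_j$ is dropped from the factor multiplying $g_i^2$. Now apply $I\{W\le t\}\le e^t(e^{-w_1}+e^{-w_2})$ to both indicators, and use $\log D_n=O(n^2)$. ∎

*Proof of the claim about $\kappa$ in Remark 1.* Write $g_0=G(X_1,\theta)$ and $h=\xi-\theta$. Under the conditions of VZH,

$$|g-g_0|\le|h|Q(X_1),\qquad|Eg-hEG'(X_1,\theta)|\le h^2EQ(X_1).$$

So (2) holds with one $\kappa$ for all $\theta$, provided that $b_\pm=E\min\{(g_0^\pm)^2,1\}$ is bounded away from zero. This follows from the Hölder and Cauchy-Schwarz inequalities:

$$\frac{(Eg_0^2)^3}{Eg_0^4}\le(E|g_0|)^2=4(Eg_0^\pm)^2\le4b_\pm(1+Eg_0^2).\qquad∎$$
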